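# Binarization by a NUV Prior in Any Dimension, with Applications to Binary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keusch and Loeliger proposed a NUV prior (normal with unknown variance) that favors two levels. For a single variable, they found the noise variance above which type-II estimation returns one of these levels. This paper treats any number of variables, coupled by any matrix without zero columns.

Suppose that no flip of a single variable leaves the fitting cost unchanged. Then, above an explicit threshold, the local maxima of the type-II objective correspond exactly to the binary vectors that no single flip improves. The threshold is the larger of two terms. The first exceeds the worst scalar threshold for near-ties by at most twice an eigenvalue that measures the coupling, and the factor two is best possible. The second is not optimal, but it is bounded in the planning horizon for stable systems with bounded targets. Above the threshold, for full column rank and almost every target, expectation maximization converges to such a binary vector from almost every initialization. Even with ties, and for every noise variance, the nonbinary variables at a local maximum have linearly independent columns.

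## I. Introduction

Suppose that a linear system must follow a target trajectory while its input can take only two values. Over a planning horizon of $K$ steps, this is a least-squares problem over $2^K$ input sequences, and exhaustive search is feasible only for small $K$.

Keusch and Loeliger [1], [2] replace the binary constraint by a prior with two unknown variances per input. Their preferred method estimates these variances by type-II estimation, as in sparse Bayesian learning [4], using expectation maximization (EM). The cost of an iteration is linear in $K$, and their examples have horizons of several hundred steps.

The theorem that supports this method [1, Thm. 2] concerns $K=1$. The later paper [3] restates it and, for sequences, increases the noise variance until the output is binary. We know of no corresponding theorem for coupled variables.

The scalar theorem cannot simply be applied to one variable at a time. The mean that one variable receives from the others may lie midway between the levels, where the scalar threshold is infinite. Moreover, the scalar proof excludes nonbinary stationary points, and for coupled variables such points can exist at every noise variance.

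Other continuous relaxations are better understood. The multilinear extension of a binary cost is classical [6]. Banerjee, Mahapatra, and Chaudhury [7] add a concave penalty on the cube and prove, under a margin condition related to ours, that the local minima are the one-flip optima. Those arguments use concavity along each coordinate, which the type-II objective lacks. For the sparsifying NUV prior, Wipf and Rao [5] showed that local optima are attained at sparse solutions; Theorem 2(a) below is an analogue of their result.

In this paper, we extend the binarization theorem to every $K$ by a second-order argument. The main step is an identity for the Hessian at a stationary point. At a local maximum with estimate in the cube, it yields a semidefinite inequality that resembles the Lagrangian optimality certificates of [8]. This inequality forces the nonbinary variables to be almost uncoupled and almost tied.

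Section II fixes the notation. Section III states the theorems, and Section IV applies them to control. The proofs are in the appendices.

## II. The Prior and the Scalar Theorem

Let $H$ be a real matrix with nonzero columns $h_1,\dots,h_K$, and let $y$ be a target. We wish to minimize

$$J(u)\triangleq\|y-Hu\|^2 \tag{1}$$

over the binary vectors $u\in\{-1,1\}^K$. Any other pair of levels can be absorbed into $H$ and $y$. We write $G=H^{\mathsf T}H$, $g_k=G_{kk}$, and $g=\max_k g_k$.

For a noise variance $s^2>0$, the type-II objective of [1] is

$$Z(\theta)\triangleq\int e^{-J(u)/(2s^2)}\prod_{k=1}^K\mathcal N(u_k;-1,\alpha_k)\,\mathcal N(u_k;1,\beta_k)\,du, \tag{2}$$

where $\theta=(\alpha_k,\beta_k)_{k=1}^K$. The normalized integrand is a Gaussian posterior with covariance matrix $\Sigma$. Its mean $\hat u$ is the estimate. The functions $Z$, $\hat u$, and $\Sigma$ extend continuously to

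$$\Theta\triangleq\{\theta:\ \alpha_k\ge0,\ \beta_k\ge0,\ \alpha_k+\beta_k>0\text{ for all }k\},$$

and all extrema below refer to $\Theta$. For binary $u$, let $\theta(u)$ be the point with $\alpha_k=(u_k+1)^2$ and $\beta_k=(u_k-1)^2$. At this point, $\hat u=u$.

Let $f(\delta)\triangleq(1-\delta)^2/\delta$. For $K=1$, $H=1$, and $y=\mu\ne0$, the result of [1, Thm. 2] is that

$$s^2_{\rm EM}=\begin{cases}f(|\mu|),&|\mu|\le1+\sqrt2,\\(3-\sqrt8)(\mu^2-1),&\text{otherwise}\end{cases} \tag{3}$$

is the threshold above which $\theta(\operatorname{sgn}\mu)$ is the only extremum of $Z$.

## III. Binarization of Coupled Variables

### A. The Threshold

With the other entries of $u$ fixed, the best real value of the $k$th entry is

$$\mu_k(u)\triangleq\frac1{g_k}\Big(h_k^{\mathsf T}y-\sum_{j\ne k}G_{kj}u_j\Big). \tag{4}$$

Flipping the $k$th entry of a binary $u$ changes $J$ by $4g_ku_k\mu_k(u)$. We call $u$ *one-flip optimal* if all these changes are positive. The distance from a tie and the resulting scalar threshold are

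$$\delta_k\triangleq\min_{u\in\{-1,1\}^K}|\mu_k(u)|,\qquad T\triangleq\max_k\,g_k\,f(\min\{\delta_k,1\}). \tag{5}$$

Let $\ell\ge0$ be the largest eigenvalue of $G-\operatorname{diag}(g_k)$. Estimates between the levels will be excluded by

$$s^2_{\rm in}\triangleq\tfrac12\Big(T+\sqrt{T^2+8\ell T}\Big),\qquad\text{which satisfies}\quad T\le s^2_{\rm in}\le T+2\ell. \tag{6}$$

Estimates beyond the levels will be excluded by

$$s^2_{\rm out}\triangleq\sup_z\frac1{\sqrt2\,|O(z)|}\sum_{k\in O(z)}z_k\,h_k^{\mathsf T}(y-Hz), \tag{7}$$

where $O(z)=\{k:|z_k|>1\}$ and $z$ ranges over the vectors in $\mathbb R^K$ with $O(z)\neq\emptyset$.

The sum in (7) equals $\phi^{\mathsf T}r-\|\phi\|^2$ with $\phi=\sum_{k\in O(z)}z_kh_k$ and $r=y-\sum_{k\notin O(z)}z_kh_k$. Hence

$$s^2_{\rm out}\le\frac1{4\sqrt2}\max_{w\in[-1,1]^K}J(w). \tag{8}$$

Finally, let

$$\eta\triangleq\frac g{s^2}\Big(1+\frac{\|G\|}{s^2}\Big). \tag{9}$$

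**Theorem 1.** Assume that $\delta_k>0$ for all $k$.

(a) If $s^2>\max\{s^2_{\rm in},s^2_{\rm out}\}$, then the local maxima of $Z$ are exactly the points $\theta(u)$ with $u$ one-flip optimal. They are strict, the global maxima correspond to the binary minimizers of $J$, and $Z$ has no other local extrema.

(b) Conversely, $\theta(u)$ is a local maximum only if $u$ is one-flip optimal and $s^2\ge g_kf(|\mu_k(u)|)$ for all $k$.

(c) Part (a) holds with $T$ in place of $s^2_{\rm in}$ if

$$|G_{jk}|>\eta\sqrt{g_jg_k}\quad\text{for all }j\ne k. \tag{10}$$

Appendices A and B contain the proof. For $K=1$ and $|\mu|\le1$, we have $\ell=0$ and $s^2_{\rm out}\le0$, so the threshold is exactly (3).

### B. Tightness

Let $s_*^2$ be the smallest nonnegative number such that the conclusion of Theorem 1(a) holds for all $s^2>s_*^2$. Suppose that $T=g_kf(|\mu_k(u)|)$ for some $k$ and some one-flip optimal $u$, and that $T\ge s^2_{\rm out}$. Then Theorem 1 gives

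$$T\le s_*^2\le T+2\ell.$$

If (10) also holds at $s^2=T$, then $s_*^2=T$. Neither end of this interval can be improved.

**Proposition 1.**

(a) For every $H$ with linearly independent columns, no two of which are orthogonal, there are targets with arbitrarily large finite $T$ and $s_*^2=T$.

(b) For every $c\in(0,2)$, there is an instance with $K=2$, $\ell>0$, and $s^2_{\rm out}\le0$ in which $Z$ has a nonbinary strict local maximum at $s^2=T+c\ell$.

Both examples are constructed in Appendix E.

### C. Allowing Ties

The blow-up of $T$ near a tie is already present in (3). The next theorem, proved in Appendix C, makes no assumption on $\delta_k$.

**Theorem 2.** Let $\theta$ be a local maximum of $Z$, and let $S=\{k:\hat u_k\ne\pm1\}$.

(a) For every $s^2>0$, the columns $h_k$, $k\in S$, are linearly independent.

(b) If $s^2>s^2_{\rm out}$, then $\hat u\in[-1,1]^K$, and

$$|\mu_k(\hat u)|\le\eta,\qquad|G_{jk}|\le\eta\sqrt{g_jg_k} \tag{11}$$

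for all $k\in S$ and $j\in S\setminus\{k\}$.

(c) Let $s^2>s^2_{\rm out}$, let $\theta$ be a global maximum, and let $u^*$ be a binary minimizer of $J$. If $\tilde U$ has independent binary entries with mean $\hat u$, then

$$\mathbb E\,J(\tilde U)\le J(u^*)+\eta g\sum_k(1-\hat u_k^2). \tag{12}$$

Moreover, $\hat u=u^*$ if there is a $\rho>\eta g$ such that $J(u)\ge J(u^*)+4\rho\,d_{\rm H}(u,u^*)$ for all binary $u$, where $d_{\rm H}$ is the Hamming distance.

### D. Expectation Maximization

The EM update of [1] is

$$\alpha_k\leftarrow\Sigma_{kk}+(\hat u_k+1)^2,\qquad\beta_k\leftarrow\Sigma_{kk}+(\hat u_k-1)^2. \tag{13}$$

Theorem 1 leaves room for saddle points, so the behavior of (13) needs its own proof, which is in Appendix D.

**Theorem 3.** Let (13) be initialized in $(0,\infty)^{2K}$.

(a) Assume the hypotheses of Theorem 1(a) or 1(c). For almost every initialization, if the iterates converge, then their limit is $\theta(u)$ with $u$ one-flip optimal, and the $i$th estimate satisfies $\|\hat u^{(i)}-u\|=O(1/i)$.

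(b) Fix $s^2$ and a matrix $H$ with linearly independent columns. For almost every $y$, the iterates converge from every such initialization.

## IV. Binary Control

### A. Long Planning Horizons

For a state space model $(A,B,C)$ with scalar input and known initial state, $h_k$ is the impulse response $CB,CAB,\dots$ starting at time $k$. The response to the initial state is subtracted from the target. Inputs that do not affect the output are discarded.

**Proposition 2.** Assume that $A$ has spectral radius less than one and that the samples of $y$ have norm at most $Y$. Then $s^2_{\rm out}$, $\ell$, $g$, and $\|G\|$ are bounded above by constants that depend only on $A$, $B$, $C$, and $Y$.

See Appendix E for the proof. For such systems, the threshold of Theorem 1 exceeds $T$ by at most a constant independent of $K$. Parts (b) and (c) of Theorem 2 hold above a noise variance independent of $K$, and the excess cost in (12) is $O(1/s^2)$ per time step.

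### B. Checkpoints and $M$ Levels

If the cost involves only $p$ scalar checkpoints, Theorem 2(a) leaves at most $p$ nonbinary inputs at any local maximum. In the trajectory planning example of [1], $p=4$.

For $M$ levels, [1] writes each input as a sum of binarized variables. These have parallel columns. Thus, at any local maximum, at most one of them per time step is nonbinary.

### C. Remarks

1. The margin $\delta_k$ is a minimum over $2^{K-1}$ patterns. It may be tiny or zero for long horizons, in which case Theorem 2 is the informative statement. It can also stay bounded away from zero: if $G$ has integer entries and every $h_k^{\mathsf T}y$ has distance at least $c>0$ from the integers, then $\delta_k\ge c/g_k$ and $T\le g^2/c$.

2. The term $s^2_{\rm out}$ is not optimal. For $K=1$ and $|\mu|>1$, it exceeds (3), by a factor that tends to $(3+\sqrt8)/(4\sqrt2)\approx1.03$ as $|\mu|\to\infty$. The exact value (3) is recovered in Appendix B-C.

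3. The joint MAP objective of [1] is infinite at every binary vector, whatever its cost. Under Theorem 1(a), type-II estimation retains only the one-flip optimal vectors. This is consistent with its better performance in [1].

## V. Conclusion

In the absence of ties and above an explicit noise variance, the prior of Keusch and Loeliger binarizes any number of coupled variables and selects exactly the one-flip optima. For stable systems with bounded targets, the threshold exceeds the scalar near-tie threshold by at most a constant. The best possible replacement for $s^2_{\rm out}$ remains open, as does the convergence of EM for every target and for dependent columns.

## Appendix A: Stationary Points

### A. Rewriting the Objective

Define

$$\tau_k=\frac{\alpha_k+\beta_k}4,\qquad m_k=\frac{\alpha_k-\beta_k}{\alpha_k+\beta_k},\qquad v_k=\frac{\alpha_k\beta_k}{\alpha_k+\beta_k},$$

and let $V=\operatorname{diag}(v_k)$, $Q=G/s^2$, and $W=(s^2I+HVH^{\mathsf T})^{-1}$. The $k$th pair of factors in (2) equals $\mathcal N(2;0,4\tau_k)\,\mathcal N(u_k;m_k,v_k)$ [1, App. A]. Up to an additive constant, $-2\log Z$ is therefore

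$$L(\theta)=\sum_k\Big(\log\tau_k+\frac1{\tau_k}\Big)+\log\det(I+VQ)+(y-Hm)^{\mathsf T}W(y-Hm). \tag{14}$$

With $\xi\triangleq H^{\mathsf T}W(y-Hm)$, the posterior satisfies

$$\hat u=m+V\xi,\qquad\xi=H^{\mathsf T}(y-H\hat u)/s^2,\qquad F\triangleq V-\Sigma=VH^{\mathsf T}WHV\succeq0. \tag{15}$$

These expressions are analytic near every point of $\Theta$. The last two terms of (14) are nonnegative, so the sublevel sets of $L$ are compact.

Call $\theta$ *stationary* if $\partial L/\partial\theta_j=0$ whenever $\theta_j>0$. Let $S=\{k:\alpha_k\beta_k>0\}$. For $k\notin S$, we have $\hat u_k=\pm1$, and stationarity gives $\tau_k=1$. The stationary points with $S=\emptyset$ are thus the points $\theta(u)$.

Call a stationary point *admissible* if the Hessian of $L$ in the variables $(\alpha_k,\beta_k)_{k\in S}$ is positive semidefinite. Every local maximum of $Z$ is admissible.

For the rest of this appendix, $\theta$ is stationary with $S\ne\emptyset$. The variables outside $S$ are frozen, and $Q$, $V$, $\Sigma$, and $F$ are restricted to $S$. Then $\Sigma^{-1}=Q+V^{-1}$.

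### B. First and Second Derivatives

Let $U$ follow the posterior. Put $Y_j=(U_k+1)^2$ if $\theta_j$ is $\alpha_k$, and $Y_j=(U_k-1)^2$ if $\theta_j$ is $\beta_k$. In the coordinates $\pi_j=1/\theta_j$, differentiation of (2) gives

$$\frac{\partial L}{\partial\pi_j}=\mathbb EY_j-\theta_j,\qquad\frac{\partial^2L}{\partial\pi_i\partial\pi_j}=\theta_j^2\,1_{i=j}-\tfrac12\operatorname{Cov}(Y_i,Y_j). \tag{16}$$

For each $k\in S$, dropping the index where possible, define

$$x=\hat u_k,\quad\sigma^2=\Sigma_{kk},\quad n=1-x^2,\quad t=1-\tau,\quad\gamma=\tau^2-x^2,\quad\nu=n-t^2,\quad D=t/\gamma.$$

By (16), $\alpha=\sigma^2+(x+1)^2$ and $\beta=\sigma^2+(x-1)^2$. It follows that

$$\alpha=2(\tau+x),\qquad\beta=2(\tau-x),\qquad\sigma^2=n-2t,\qquad\gamma=\sigma^2+t^2=\tau v, \tag{17}$$

$$m=x/\tau,\qquad\xi_k=\frac{x-m}v=-Dx,\qquad F_{kk}=t^2+tv=\frac{t(n-t)}\tau. \tag{18}$$

Since $h_k\ne0$, we have $F_{kk}>0$. Hence $\kappa\triangleq(n-t)/t$ is positive, and

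$$n=(\kappa+1)t,\qquad\sigma^2=(\kappa-1)t,\qquad D=\frac{\kappa+1}{\kappa^2-x^2}. \tag{19}$$

Every index in $S$ is therefore of one of two kinds:

- *inner*, with $|x|<1$, $0<t<n/2$, and $\kappa>1$;
- *outer*, with $|x|>1$, $t<0$, and $\kappa<1$.

In both cases $t\nu>0$. In particular, $S$ agrees with the set in Theorem 2.

Let $E\triangleq\operatorname{diag}(\gamma_k)-\Sigma$, so that $E_{kk}=t_k^2$. Let $\circ$ denote the entrywise product.

**Lemma 1.** In suitable linear coordinates $a,b\in\mathbb R^S$, the Hessian form of $L$ is

$$\mathcal H(a,b)=2a^{\mathsf T}Ea-b^{\mathsf T}(E\circ E)b+\sum_{k\in S}(2x_ka_k+\nu_kb_k)^2. \tag{20}$$

*Proof.* Perturb $1/\alpha_k$ by $(a_k+(1-x_k)b_k)/2$ and $1/\beta_k$ by $((1+x_k)b_k-a_k)/2$. Up to a constant, the corresponding combination of the $Y_j$ is

$$\sum_k\big(b_k(U_k-x_k)^2+2a_k(U_k-x_k)\big).$$

Its variance is $2b^{\mathsf T}(\Sigma\circ\Sigma)b+4a^{\mathsf T}\Sigma a$. By (16) and (17), $\mathcal H$ equals $-2a^{\mathsf T}\Sigma a-b^{\mathsf T}(\Sigma\circ\Sigma)b$ plus the sum over $k$ of

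$$(\tau+x)^2\big(a+(1-x)b\big)^2+(\tau-x)^2\big(a-(1+x)b\big)^2.$$

Comparing the coefficients of $a^2$, $ab$, and $b^2$ shows that this expression equals

$$2\gamma a^2+(\gamma^2-2\gamma t^2)b^2+(2xa+\nu b)^2.$$

Now use $\Sigma\circ\Sigma=\operatorname{diag}(\gamma_k^2-2\gamma_kt_k^2)+E\circ E$. ∎

### C. Outer Indices

**Lemma 2.** If $s^2>s^2_{\rm out}$, an admissible point has no outer index.

*Proof.* The restriction of (20) to one pair $(a_k,b_k)$ has determinant

$$(2t^2+4x^2)(\nu^2-t^4)-4x^2\nu^2=2t^2(n^2-2t^2)=2t^4\big((\kappa+1)^2-2\big).$$

Thus $\kappa+1\ge\sqrt2$. For an outer index, (18) and (19) give

$$x\,\xi_k=\frac{(\kappa+1)x^2}{x^2-\kappa^2}>\sqrt2.$$

If outer indices exist, then by (15) the choice $z=\hat u$ in (7) gives $s^2_{\rm out}>s^2$. ∎

### D. Inner Indices

Define $M\triangleq Q-\operatorname{diag}(D_k)$. From $1/v=1/\gamma-D$ and $\xi_k=-D_kx_k$, we obtain

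$$\Sigma^{-1}=M+\operatorname{diag}(1/\gamma_k),\qquad Q_{kk}\,\mu_k(\hat u)=M_{kk}x_k. \tag{21}$$

**Lemma 3.** At an admissible point without outer indices, $M\succeq0$.

*Proof.* By (21), it suffices to show that $E\succeq0$. Put $\zeta_k=-2x_k/\nu_k$ and $N_{jk}=\zeta_j\zeta_kE_{jk}$. The choice $b_k=\zeta_ka_k$ removes the squares in (20). Hence the matrix $P'$ with entries

$$P'_{jk}=E_{jk}(2-N_{jk})$$

is positive semidefinite. So is the matrix $P$ with entries

$$P_{jk}=\zeta_j\zeta_kP'_{jk}=1-(1-N_{jk})^2.$$

Its diagonal entries are at most one, so $|P_{jk}|\le1$.

We claim that $|N_{jk}|\le1$. The matrices $E$ and $F$ agree off the diagonal, and $0\le E_{kk}\le F_{kk}$ by (18). Since $F\succeq0$, we have $|E_{jk}|\le\sqrt{F_{jj}F_{kk}}$. Next, $0<t<n/2$ gives $\tau\ge1-n/2$ and $\nu^2\ge n^2(1-n/4)^2\ge n^2(1-n/2)$. Together with $4t(n-t)\le n^2$, this yields

$$\zeta_k^2F_{kk}=\frac{4x^2t(n-t)}{\tau\nu^2}\le\frac{1-n}{(1-n/2)^2}\le1,$$

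which proves the claim.

Consequently $1-N_{jk}=\sqrt{1-P_{jk}}$, and

$$E_{jk}=\frac{P'_{jk}}{1+\sqrt{1-P_{jk}}}.$$

The function $1/(1+\sqrt{1-z})=(1-\sqrt{1-z})/z$ has a power series with nonnegative coefficients that converges on $[-1,1]$. Thus $E$ is a convergent nonnegative combination of the matrices $P'$, $P'\circ P$, $P'\circ P\circ P$, and so on. Each is positive semidefinite by the Schur product theorem. ∎

Let $q_k\triangleq1/\sigma_k^2-1/\gamma_k=t_k^2/(\sigma_k^2\gamma_k)>0$.

**Lemma 4.** Under the assumptions of Lemma 3, every $k\in S$ satisfies

$$q_k\le M_{kk},\qquad\frac{M_{kk}}{1+\|M\|}\le\frac{q_k}{1+q_k}\le D_k^2,\qquad q_k\le\big(D_k+(1-|x_k|)q_k\big)^2. \tag{22}$$

Moreover, $M_{kk}\le\eta Q_{kk}$, and (11) holds.

*Proof.* Let $M'$ be $M$ without row and column $k$, and let $w$ be column $k$ without its diagonal entry. A Schur complement in (21) gives

$$q_k=M_{kk}-w^{\mathsf T}\big(M'+\operatorname{diag}(1/\gamma_j)_{j\ne k}\big)^{-1}w\le M_{kk}.$$

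Since every $\gamma_j<1$, the same formula gives

$$1+q_k\ge1+M_{kk}-w^{\mathsf T}(M'+I)^{-1}w=1/[(I+M)^{-1}]_{kk}.$$

Now $(I+M)^{-1}\preceq I-M/(1+\|M\|)$ yields the lower bound on $q_k/(1+q_k)$. The upper bound follows from $D^2=q\sigma^2/\gamma=q/(1+\gamma q)$.

For the last inequality in (22), note that $D=(\kappa-1)q$. By (19),

$$\frac{(D+(1-|x|)q)^2}q=q(\kappa-|x|)^2=\frac{(\kappa+1)(\kappa-|x|)}{(\kappa-1)(\kappa+|x|)}>1.$$

Finally, $0\preceq M\preceq Q$ and $0<D_k\le Q_{kk}$ give $M_{kk}\le(1+\|Q\|)Q_{kk}^2\le\eta Q_{kk}$. Then (11) follows from (21) and from $|Q_{jk}|=|M_{jk}|\le\sqrt{M_{jj}M_{kk}}$ for $j\ne k$. ∎

## Appendix B: Proof of Theorem 1

### A. Binary Points

Let $u$ be binary, and let $\omega_k$ be the variance in the $k$th pair that vanishes at $\theta(u)$. On the face $\omega=0$,

$$L=\sum_k(\log\tau_k+1/\tau_k)+J(u)/s^2.$$

This has a strict minimum at $\theta(u)$, with value $K+J(u)/s^2$.

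At $\theta(u)$, the last two terms of (14) have derivative $-2\xi_k$ in $m_k$ and $Q_{kk}-\xi_k^2$ in $v_k$, where $\xi_k=Q_{kk}(\mu_k(u)-u_k)$. Also, $\partial m_k/\partial\omega_k=-u_k/2$ and $\partial v_k/\partial\omega_k=1$. Hence

$$d_k\triangleq\frac{\partial L}{\partial\omega_k}=Q_{kk}\,u_k\mu_k(u)-Q_{kk}^2\big(\mu_k(u)-u_k\big)^2. \tag{23}$$

If all $d_k>0$, then $\theta(u)$ is a strict local minimum of $L$. If some $d_k<0$, it is not a local minimum. Since $u_k\mu_k(u)\le0$ implies $d_k<0$, this proves part (b).

Now let $u$ be one-flip optimal and $s^2>\max\{T,s^2_{\rm out}\}$. With $\mu=|\mu_k(u)|$, the condition $d_k>0$ reads $s^2>g_kf(\mu)$.

For $\mu\le1$, this condition holds because $f$ decreases on $(0,1]$. For $\mu>1$, evaluate (7) at the vector obtained from $u$ by replacing $u_k$ with $u_k(1+\mu)/2$. This gives

$$s^2_{\rm out}\ge\frac{g_k(\mu^2-1)}{4\sqrt2}\ge g_kf(\mu).$$

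The second step holds because the quadratic $\mu(\mu+1)-4\sqrt2(\mu-1)$ has discriminant $33-24\sqrt2<0$. Thus all $d_k$ are positive.

### B. Other Extrema

Suppose that $s^2>s^2_{\rm out}$ and that $\theta$ is admissible with $S\ne\emptyset$. By Lemma 2, all indices in $S$ are inner.

Choose $k\in S$ with the largest value $\epsilon\triangleq M_{kk}$. Let $\lambda$ be the largest eigenvalue of the off-diagonal part of $M$. By interlacing and Lemma 3,

$$0\le\lambda\le\ell/s^2,\qquad\|M\|\le\epsilon+\lambda,\qquad|M_{kj}|\le\min\{\epsilon,\lambda\}\quad(j\ne k).$$

In particular, (22) gives

$$\epsilon\le(1+\lambda)q_k,\qquad\frac\epsilon{1+\lambda+\epsilon}\le D_k^2. \tag{24}$$

We now round $\hat u$ so as to produce a near-tie. For binary $u$ that agrees with $\hat u$ outside $S$, (21) gives

$$Q_{kk}\,\mu_k(u)=\Big(\epsilon x_k+\sum_{j\in S\setminus\{k\}}M_{kj}x_j\Big)-\sum_{j\in S\setminus\{k\}}M_{kj}u_j.$$

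Let $R=\sum_{j\in S\setminus\{k\}}|M_{kj}|$. By flipping one entry at a time, the last sum can be moved from $-R$ to $R$ in steps of size at most $2\min\{\epsilon,\lambda\}$. The term in parentheses lies within $\epsilon|x_k|$ of the interval $[-R,R]$. Choosing the nearest attainable value shows that

$$\Delta\triangleq Q_{kk}\delta_k\le\max\big\{\epsilon|x_k|,\ \min\{\epsilon,\lambda\}\big\}. \tag{25}$$

Since $Q_{kk}=D_k+\epsilon$, we have $\Delta\le\epsilon<Q_{kk}$, and so $\delta_k<1$. We claim that

$$\Delta\le(1+2\lambda)(Q_{kk}-\Delta)^2. \tag{26}$$

If $\Delta\le\epsilon|x_k|$, then (22) and (24) give

$$\frac\Delta{1+\lambda}\le q_k\le\big(D_k+(1-|x_k|)\epsilon\big)^2=(Q_{kk}-\epsilon|x_k|)^2\le(Q_{kk}-\Delta)^2.$$

Otherwise $\Delta\le\min\{\epsilon,\lambda\}$ by (25), and

$$\frac\Delta{1+2\lambda}\le\frac\Delta{1+\lambda+\Delta}\le\frac\epsilon{1+\lambda+\epsilon}\le D_k^2\le(Q_{kk}-\Delta)^2.$$

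This proves (26). Substituting $Q_{kk}=g_k/s^2$ yields

$$s^2\le(1+2\lambda)\,g_kf(\delta_k)\le(1+2\ell/s^2)\,T,$$

that is, $s^2\le s^2_{\rm in}$. If (10) holds, then Lemma 4 forces $|S|=1$, so $\lambda=0$ and $s^2\le T$. Under the hypotheses of part (a) or (c), every admissible point therefore has $S=\emptyset$.

It remains to exclude local minima of $Z$, which would be stationary local maxima of $L$. No point $\theta(u)$ is of this kind, since it strictly minimizes $L$ on its face. If $k\in S$, then (20) takes the value $2t_k^2+4x_k^2>0$ when $a$ is the $k$th unit vector and $b=0$.

Finally, $L$ attains its minimum, and $L(\theta(u))=K+J(u)/s^2$. This identifies the global maxima of $Z$ and completes the proof. ∎

### C. The Scalar Case

For $K=1$, $H=1$, and $y=\mu$, (21) gives $M=q$ at any nonbinary stationary point, inner or outer. Hence $Q=\kappa q$ and $x=\kappa\mu$, and (19) becomes

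$$s^2=(1-\mu^2)\,\frac{\kappa(\kappa-1)}{\kappa+1},$$

with $\kappa$ strictly between $1$ and $1/|\mu|$. The supremum of the right-hand side is its value at $\kappa=\max\{1/|\mu|,\sqrt2-1\}$, which is (3).

## Appendix C: Proof of Theorem 2

Part (b) is contained in Lemmas 2 and 4.

### A. Linear Independence

By (17), $E=F-\operatorname{diag}(t_kv_k)$. Also $\nu=\gamma+2t\tau=\tau(v+2t)$, so that $F_{kk}^2-t^4=t^2v\nu/\tau$. Thus (20) can be written as

$$\mathcal H=2a^{\mathsf T}Fa-b^{\mathsf T}(F\circ F)b+\sum_{k\in S}\mathcal R_k(a_k,b_k),$$

where

$$\mathcal R(a,b)=(2xa+\nu b)^2-2tva^2+\frac{t^2v\nu}\tau b^2.$$

Using $2x^2t-\nu\tau=-\gamma(1+t)=-v(1-t^2)$, we find

$$\det\mathcal R=\frac{2tv\nu}\tau\big(2x^2t-\nu\tau-t^2v\big)=-\frac{2t\nu v^2}\tau<0.$$

So $\mathcal R_k$ is negative on a nonempty open cone. By scaling, for every $a_k\ne0$ there is a $b_k$ with $\mathcal R_k(a_k,b_k)<0$.

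Suppose that $\sum_{k\in S}z_kh_k=0$ with $z\ne0$, and put $a=V^{-1}z$. Then $\Sigma^{-1}z=a$, so $Fa=0$. Choose $b_k$ as above if $a_k\ne0$, and $b_k=0$ otherwise. Since $F\circ F\succeq0$, we obtain $\mathcal H<0$, a contradiction. This proves (a).

### B. Global Maxima

The last term of (14) equals $J(\hat u)/s^2+\xi^{\mathsf T}V\xi$. For $k\in S$, (17) and (18) give $t/\tau+v\xi_k^2=D(n-t)$. With $\Sigma$ restricted to $S$, it follows that

$$L=K+\frac{J(\hat u)}{s^2}+\sum_{k\in S}D_k(n_k-t_k)+\sum_{k\in S}\log\gamma_k-\log\det\Sigma.$$

Apply $-\log\det X\ge\operatorname{tr}(I-X)$ to the matrix $X_{jk}=\Sigma_{jk}/\sqrt{\gamma_j\gamma_k}$. The last two terms are then at least $\sum_kt_k^2/\gamma_k=\sum_kD_kt_k$. Hence

$$L\ge K+J(\hat u)/s^2+\sum_{k\in S}D_kn_k.$$

On the other hand, $\mathbb EJ(\tilde U)=J(\hat u)+\sum_{k\in S}g_kn_k$. By Lemma 4,

$$\mathbb EJ(\tilde U)\le s^2(L-K)+s^2\sum_{k\in S}M_{kk}n_k\le s^2(L-K)+\eta g\sum_{k\in S}n_k.$$

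At a global maximum of $Z$, we have $s^2(L-K)\le J(u^*)$, which gives (12).

For the last claim, note that $\Pr(\tilde U_k\ne u_k^*)\ge(1-|x_k|)/2\ge n_k/4$. The margin assumption thus gives $\mathbb EJ(\tilde U)\ge J(u^*)+\rho\sum_{k\in S}n_k$. If $\rho>\eta g$, then (12) forces $S=\emptyset$ and $J(\hat u)\le J(u^*)$. Hence $\hat u=u^*$. ∎

## Appendix D: Proof of Theorem 3

By (16), the update (13) is

$$\Phi(\theta)=\theta-\operatorname{diag}(\theta)^2\,\nabla L(\theta). \tag{27}$$

This form of EM is familiar from sparse Bayesian learning; see, e.g., [11]. The fixed points of $\Phi$ are the stationary points.

By (16), $L+\sum_j\log\pi_j$ is concave in $\pi$, with gradient $\Phi(\theta)$. Its tangent bound gives

$$L(\theta)-L(\Phi(\theta))\ge\sum_j(r_j-1-\log r_j),\qquad r_j=\Phi_j(\theta)/\theta_j. \tag{28}$$

The iterates are positive and, by (28), remain in a compact subset of $\Theta$.

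### A. Possible Limits

We follow the usual scheme for saddle avoidance [10]. Let $\theta^*$ be stationary with $S\ne\emptyset$. By Appendix B-B, it is not admissible. The Jacobian $I-\operatorname{diag}(\theta^*)^2\nabla^2L(\theta^*)$ of $\Phi$ therefore has an eigenvalue greater than one.

Split $\mathbb R^{2K}=X_1\oplus X_2$ according to the eigenvalues of modulus greater than one and at most one. In suitable norms, the Jacobian stretches $X_1$ by at least $c_1$ and $X_2$ by at most $c_2$, where $1<c_2<c_1$. Use the maximum of the two norms. Choose a ball around $\theta^*$ on which the Jacobian deviates from its value at $\theta^*$ by at most $(c_1-c_2)/2$.

Suppose that the difference $(e_1,e_2)$ of two points in this ball satisfies $\|e_1\|\ge\|e_2\|$. Then the same holds after one step, and $\|e_1\|$ grows by a factor of at least $(c_1+c_2)/2>1$. Two distinct points whose orbits both stay in the ball must therefore satisfy $\|e_1\|<\|e_2\|$. All such points lie on a Lipschitz graph over a subset of $X_2$, which is a null set.

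On $(0,\infty)^{2K}$, the Jacobian of $\Phi$ with respect to $\pi$ is $-\frac12\operatorname{Cov}(Y)$. It is nonsingular because no nontrivial combination of the $Y_j$ is constant. Preimages of null sets under $\Phi$ are therefore null. Countably many of the above balls cover the nonbinary stationary points, so only a null set of initializations converges to such a point.

Any other limit is a point $\theta(u)$. If some $d_k$ in (23) were negative, then by (27) the positive variable $\omega_k$ would eventually increase and could not tend to zero. Hence $u$ is one-flip optimal, and all $d_k>0$ by Appendix B-A. By (27),

$$1/\omega_k^{(i+1)}-1/\omega_k^{(i)}\to d_k,$$

so $i\,\omega_k^{(i)}\to1/d_k$. Since $\hat u_k-u_k=O(\omega_k)$ by (15), part (a) follows.

### B. Convergence

By (28), all ratios $r_j$ tend to one, so successive differences of the iterates tend to zero. As in [9], the limit points then form a connected set of fixed points. It suffices to show that, for almost every $y$, there are only finitely many stationary points.

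We use two consequences of semialgebraic triviality [12, Thm. 9.3.2] for a continuous semialgebraic map from a semialgebraic set $\mathcal V$ to $\mathbb R^d$:

- If all fibers are finite, then $\dim\mathcal V\le d$.
- If $\dim\mathcal V\le d$, then almost all fibers are finite.

Fix $S\ne\emptyset$ and the signs outside $S$. The variances $\sigma_k^2$ are rational functions of $v\in(0,\infty)^S$ that do not depend on $y$. A stationary point is determined by $(x,v)$, and this pair lies in the set $\mathcal V$ defined by

$$\frac1{v_k}=\frac1{\sigma_k^2(v)+(x_k+1)^2}+\frac1{\sigma_k^2(v)+(x_k-1)^2},\qquad k\in S.$$

For fixed $v$, each equation has at most four solutions $x_k$. Hence $\dim\mathcal V\le|S|$.

By (15) and (18), stationarity also requires

$$h_k^{\mathsf T}y=(G\hat u)_k-s^2D_kx_k,\qquad k\in S.$$

The right-hand sides define a continuous semialgebraic map $\mathcal V\to\mathbb R^S$ that does not depend on $y$. Almost all of its fibers are finite. Since the columns of $H$ are independent, the map $y\mapsto(h_k^{\mathsf T}y)_{k\in S}$ is onto, so the exceptional targets form a null set. There are finitely many choices of $S$ and of the signs, which proves (b). ∎

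## Appendix E: Proofs of the Propositions

### A. Proposition 1(a)

Let $u_j=\operatorname{sgn}G_{1j}$ for all $j$. For $0<\delta<1$, choose $y$ in the range of $H$ with

$$h_1^{\mathsf T}y=g_1\delta+\sum_{j\ne1}|G_{1j}|,\qquad h_j^{\mathsf T}y=u_j\sum_{i=1}^K|G_{ji}|\quad(j\ne1).$$

Then $\mu_1(u)=\delta_1=\delta$, and $u_j\mu_j(u')\ge1$ for all $j\ne1$ and all binary $u'$. Thus $u$ is one-flip optimal and $T=g_1f(\delta)$.

As $\delta\to0$, we have $T\to\infty$, while $s^2_{\rm out}$ stays bounded above by (8). For small $\delta$, (10) holds at every $s^2\ge T$. Theorem 1(b) and (c) then give $s_*^2=T$. ∎

### B. Proposition 1(b)

Take $y=0$, $g_1=g_2=1$, and $G_{12}=r\in(0,1)$. Then $\delta_1=\delta_2=\ell=r$ and $T=f(r)$. Every sum in (7) is negative, so $s^2_{\rm out}\le0$. Put $s^2=T+cr$.

Let all four variances equal $2\tau$, with $\tau=1-t$. Then $\hat u=0$ and $\Sigma^{-1}=M+I/\tau^2$, where $M=Q-(t/\tau^2)I$. With $E=\tau^2I-\Sigma$, this point is stationary if and only if $E_{11}=t^2$. At $t=0$, we have $E_{11}>0$.

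Let $t_0\in(0,1)$ solve $t_0/\tau_0^2=(1-r)/s^2$, where $\tau_0=1-t_0$. At $t=t_0$, the eigenvalues of $M$ are $0$ and $2r/s^2$, so

$$E_{11}=\frac{\tau_0^4\,r/s^2}{1+2\tau_0^2\,r/s^2}.$$

This is less than $t_0^2$ if and only if $c<2\tau_0^2T/s^2$. The right-hand side tends to $2$ as $r\to0$.

For small $r$, there is thus a stationary point with $0<t<t_0\le1/s^2$. At this point $M\succ0$, so $E\succ0$ and $E\circ E\preceq2t^4I$. By (20),

$$\mathcal H\ge2a^{\mathsf T}Ea+\big((1-t^2)^2-2t^4\big)\|b\|^2,$$

which is positive definite for small $r$. ∎

### C. Proposition 2

Let $\Lambda=\sum_{i\ge0}\|CA^iB\|<\infty$. Young's inequality gives $\|G\|\le\Lambda^2$, and both $g$ and $\ell$ are at most $\|G\|$.

There is a constant $\Gamma$ such that every initial segment $(\phi_i)$ of a free response $(CA^iw)_{i\ge0}$ satisfies

$$\sum_i\|\phi_i\|\le\Gamma\Big(\sum_i\|\phi_i\|^2\Big)^{1/2}.$$

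For segments no longer than the state dimension, this follows from the Cauchy–Schwarz inequality. For longer segments, the Cayley–Hamilton theorem shows that the entire summable response is a linear function of that many initial samples. Equivalence of norms in finite dimension then gives the bound.

Now take $\phi$ and $r$ as in the derivation of (8). Every sample of $r$ has norm at most $Y+\Lambda$. Cut the time axis at the elements of $O(z)$. Before the first cut, $\phi$ vanishes. On each of the $|O(z)|$ remaining pieces, $\phi$ is an initial segment of a free response.

A piece on which $\phi$ has Euclidean norm $p$ contributes at most

$$\Gamma(Y+\Lambda)p-p^2\le\Gamma^2(Y+\Lambda)^2/4$$

to $\phi^{\mathsf T}r-\|\phi\|^2$. Hence $s^2_{\rm out}\le\Gamma^2(Y+\Lambda)^2/(4\sqrt2)$. ∎
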